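\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Unbounded Loss of Kalman-like Remote Estimation with a Temporally Correlated Energy Harvest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that runs on harvested energy reports a Gauss--Markov source with isotropic noise to a remote estimator, under squared error. Nayyar, Ba\c{s}ar, Teneketzis and Veeravalli proved that the Kalman-like estimator, which extrapolates the last packet and disregards silence, loses nothing when the source matrix is $\lambda A$ with $A$ orthogonal and the harvest is i.i.d. We determine how far orthogonality can be relaxed when the harvest is independent of the source but may have any law over time. For orthogonal $A$, the estimator remains optimal under all such laws. Suppose instead that $A$ ranges over the matrices within distance $\varepsilon>0$ of an orthogonal matrix, in a fixed dimension $n\ge2$. Then the worst-case ratio of the best Kalman-like cost to the optimal cost is finite if and only if $\lambda(1+\varepsilon)\le1$. Beyond this threshold the ratio is unbounded even for a battery of three units. In our examples the harvest is temporally correlated, and the better estimator makes it worthwhile for the sensor to stay silent on a Besicovitch-type set. Whether the ratio is bounded for i.i.d.\ harvests is left open.
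\end{abstract}

\section{Introduction}
A sensor that cannot afford to report every observation must choose which ones to send. If the choice depends on the observations, then silence is informative, and the sensor and the estimator should be designed together. A common simplification is to fix the \emph{Kalman-like estimator}, which propagates the last received state through the source dynamics, and to optimize the sensor alone. This replaces a team problem by a Markov decision problem.

Nayyar et al.\ \cite{NBTV} justified this simplification for a sensor with a finite battery and an i.i.d.\ energy harvest. Their vector source has isotropic Gaussian noise and matrix $\lambda A$, with $A$ orthogonal and $\lambda>0$ arbitrary. A physical model is rarely exactly of this form, so one would like to know that a nearly orthogonal $A$ causes only a small loss. We study this question for harvests of arbitrary law, independent of the source. The enlargement of the class of harvests does not by itself affect the conclusion of \cite{NBTV} about the estimator. Within this class, we show that the conclusion degrades continuously with $A$ when $\lambda<1$. When $\lambda\ge1$ and the dimension is at least two, it does not hold within any constant factor on any neighborhood of the orthogonal matrices.

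The optimality proof in \cite{NBTV} builds on majorization arguments of Hajek, Mitzel and Yang \cite{HMY} and of Lipsa and Martins \cite{LM}. Chakravorty and Mahajan \cite{CM} obtained the optimal tradeoff between distortion and transmission rate for scalar sources. The survey \cite{JLLM} records the structure of optimal strategies for a general source matrix as an open question. Soleymani et al.\ \cite{SBHJ} state that a symmetric schedule and a linear estimator are globally optimal for general Gauss--Markov sources when transmissions carry a price. Their model has no battery, and we do not use their result. Gains from interpreting silence have been found numerically for multimodal noise \cite{MH}, \cite{AMB}. We know of no earlier example of an unbounded gain for a Gaussian source. The result is analogous to that of Mitter and Sahai \cite{MS}, who showed that linear strategies lose an unbounded factor in Witsenhausen's problem.

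The reason for the gain is geometric. With non-orthogonal dynamics, the noise values that lead to a small error at a given future time can form a thin tube, whose direction depends on that time. The harvest determines which time matters, and the sensor learns this only after it has begun to pay for staying silent. It therefore wants the noise to lie in many tubes at once. The Kalman-like estimator centers all the tubes at the origin, whereas a biased estimator can translate each tube separately. Besicovitch \cite{Bes} discovered that suitable translations make such tubes overlap heavily. The use of his construction to refute an inequality goes back to Fefferman \cite{Fef}.

\subsection{Notation}
We write $X_{a:b}$ for $(X_a,\dots,X_b)$, $\norm{\cdot}$ for the Euclidean and operator norms, and $|S|$ for the area of a planar set. For a finite sequence $e$ of vectors, $\norm{e}_2^2=\sum_t\norm{e_t}^2$. Also, $x^+=\max\{x,0\}$. A matrix is \emph{conformal} if it is a non-negative multiple of an orthogonal matrix, and \emph{block conformal} if it is block diagonal with conformal blocks.

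\subsection{Organization}
Section \ref{sec:PF} defines the loss of the Kalman-like estimator, and Section \ref{sec:prelim} bounds it from above. Section \ref{sec:plane} constructs the planar example, which is our main result. Section \ref{sec:multi} derives the threshold in all dimensions $n\ge2$. Section \ref{sec:special} treats stationary harvests and unequal error weights, and Section \ref{sec:conc} concludes. The longer proofs are in Appendices A to D.

\section{Problem Formulation}\label{sec:PF}
\subsection{The System Model}
The source takes values in $\mathbb{R}^n$ and obeys
\[
X_t=FX_{t-1}+Z_t,\qquad X_0=0,\qquad t=1,\dots,T,
\]
where the $Z_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$. Unless stated otherwise, $\Sigma=I$. A transmission, denoted by $U_t=1$, uses one unit of energy. The battery level at the start of slot $t$ is
\[
E_t=\min\{E_{t-1}-U_{t-1}+H_t,\,B\},\qquad E_0=U_0=0,
\]
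and $U_t\in\{0,1\}$ must satisfy $U_t\le E_t$. The harvest $H_{1:T}$ is a sequence of non-negative integer random variables, independent of the source. Its joint law is known but otherwise arbitrary. The estimator receives $Y_t=(X_t,E_t)$ if $U_t=1$ and a blank symbol otherwise. The Gaussian model of \cite{NBTV}, with equal initial and noise variances, is the case of conformal $F$ and i.i.d.\ $H_2,H_3,\dots$.

\subsection{Decision Strategies}
A \emph{schedule} chooses $U_t=f_t(X_{1:t},E_{1:t},\Xi)$, where $\Xi$ is a private random seed. Equivalently, $U_t$ is a function of $(Z_{1:t},E_{1:t},\Xi)$. An \emph{estimator} chooses $\hat X_t=g_t(Y_{1:t})$. The Kalman-like estimator is
\[
\hat X_0=0,\qquad \hat X_t=U_tX_t+(1-U_t)F\hat X_{t-1}.
\]
If $s$ is the last transmission time up to $t$, with $s=0$ if there is none, we call $t-s$ the \emph{age} at time $t$. The Kalman-like error is then $W_{s,t}:=X_t-F^{t-s}X_s$.

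\subsection{The Optimization Problem}
For a transmission price $c\ge0$, the cost is
\[
J=\EE\sum_{t=1}^T\big(cU_t+\norm{X_t-\hat X_t}^2\big).
\]
Let $J^*$ be its infimum over all schedules and estimators. Let $J^\circ$ be its infimum over all schedules when the estimator is Kalman-like.

\begin{definition}
The \emph{loss} $\rho(F)\in[1,\infty]$ is the least constant such that $J^\circ\le\rho(F)J^*$ for $\Sigma=I$ and for all $T$, $B$, $c$ and harvest laws.
\end{definition}

\begin{problem}\label{prob}
Given $\lambda>0$ and $\varepsilon\ge0$, let $\rho_n(\lambda,\varepsilon)$ be the supremum of $\rho(\lambda A)$ over all $n\times n$ matrices $A$ with $\norm{A-Q}\le\varepsilon$ for some orthogonal $Q$. Determine when $\rho_n(\lambda,\varepsilon)$ is finite.
\end{problem}

\begin{remark}
Suppose a schedule depends on the source only through an even function of $X_t-F\hat X_{t-1}$, with $\hat X$ Kalman-like. Negating the noise since the last transmission preserves the event of silence and negates the error. The Kalman-like estimate is therefore the conditional mean. Hence a lower bound on $J^\circ$ applies to every such schedule, whatever estimator accompanies it.
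\end{remark}

\textbf{Discussion of the Approach:} The upper bounds come from comparing $F$, along each sample path, with a block conformal matrix. For the lower bound, we divide time into many rounds. In each round the sensor may try to save a unit of energy, and a single success protects it against a costly final drought. An attempt incurs a small distortion, which we call the fee. It succeeds if the noise lies in a tube selected afterwards by the harvest. With translated tubes, the sensor is very likely to succeed at small total cost. With centered tubes, no schedule recovers more than about a quarter of the cost of the drought.

\section{Preliminary Results}\label{sec:prelim}
We may assume that $\hat X_t=X_t$ whenever $U_t=1$. The error of any estimator then satisfies
\begin{equation}\label{eq:err}
e_t=(1-U_t)(Fe_{t-1}+Z_t-b_t),\qquad e_0=0,
\end{equation}
where $b_t$ is determined by the sensor's information at the last transmission before $t$. We call any process $b$ with this property a \emph{correction}, whether or not it can be computed from the packets. The Kalman-like estimator has $b=0$. Since schedules and corrections are functions of the noise, the battery levels and the seed, the same pair can be used in \eqref{eq:err} with different matrices $F$.

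\begin{lemma}\label{lem:conf}
If $F$ is block conformal, then for every harvest law, every schedule and correction have cost at least $J^\circ$. In particular, $\rho(F)=1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:conf}, which adapts the rearrangement argument of \cite{HMY}, \cite{LM}, \cite{NBTV}.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $F'$ be block conformal and let $C,C'\ge1$. Suppose that for every finite input sequence $\zeta$, the solutions of $e_t=Fe_{t-1}+\zeta_t$ and $e'_t=F'e'_{t-1}+\zeta_t$ started from zero satisfy $\norm{e'}_2\le C\norm{e}_2$ and $\norm{e}_2\le C'\norm{e'}_2$. Then $\rho(F)\le(CC')^2$.
\end{lemma}
\begin{proof}
Apply the hypothesis on each maximal run of silent slots, with $\zeta_t=Z_t-b_t$. Taking $b=0$ gives $J^\circ(F)\le C'^2J^\circ(F')$. Taking the schedule and correction of an arbitrary design for $F$, and using Lemma \ref{lem:conf}, gives $J^\circ(F')\le C^2J^*(F)$.
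\end{proof}

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item If $\lambda(1+\varepsilon)<1$, then
\[
\rho_n(\lambda,\varepsilon)\le\left(\frac{1-\lambda+\lambda\varepsilon}{1-\lambda-\lambda\varepsilon}\right)^2 .
\]
\item For each $n$ there is a finite $C_n$ such that $\rho(F)\le C_n$ for every $n\times n$ matrix with $\norm F\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, take $F=\lambda A$ and $F'=\lambda Q$. We have
\[
(e'-e)_t=F'(e'-e)_{t-1}+(F'-F)e_{t-1}.
\]
Young's convolution inequality shows that $C=1+\lambda\varepsilon/(1-\lambda)$ is admissible in Lemma \ref{lem:comp}. Exchanging $F$ and $F'$ gives $C'=1+\lambda\varepsilon/(1-\lambda-\lambda\varepsilon)$. The second part is proved in Appendix \ref{app:contr}.
\end{proof}

\section{A Planar Source with Large Loss}\label{sec:plane}
\subsection{Definitions}
In this section $n=2$, $B=3$ and $c=0$, and $\Sigma$ is any positive definite matrix. Fix $\lambda>1$ and $0<\sigma\le1$. For a large integer $P$, put $\theta=2\pi/P$ and
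\begin{equation}\label{eq:A}
A=A_P=\begin{pmatrix}\cos\theta&(\sigma/\theta)\sin\theta\\-(\theta/\sigma)\sin\theta&\cos\theta\end{pmatrix},\qquad F=\lambda A.
\end{equation}
This is an unstable oscillator whose two coordinates are measured on different scales. The power $A^i$ is obtained by replacing $\theta$ with $i\theta$ inside the sines and cosines. Thus $A^P=I$ and $\det A=1$.

Let $N=2^r$ be the largest power of two with $\theta\le N^{-3}$, and set
\[
\alpha=\frac{800\ln r}{r^{1/3}},\qquad \beta=\frac{\alpha r}{N^3},\qquad h=\frac4{\sqrt\alpha},\qquad \Lambda=\sum_{i\ge0}\lambda^{-2i}(1+i)^2.
\]
We take $P$ so large, depending only on $\lambda$ and $\sigma$, that
\begin{equation}\label{eq:large}
r\ge6,\qquad N\sigma\ge2,\qquad \ln\frac1\alpha\ge1,\qquad 9N^3\sum_{i\ge N}\lambda^{-2i}(1+N^2+i)^2\le1.
\end{equation}
Then $\theta\le\sigma$, which gives
\begin{equation}\label{eq:pow}
\norm{A-I}\le2\sigma,\qquad \norm{A^i}\le1+|i|\quad(i\in\mathbb Z).
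\end{equation}

Let $D=\diag(1,1/(N\sigma))$. For $-N\le k<N$, define
\[
L_k=A^{kN}D,\qquad q_k=\frac{\tan(kN\theta)}{N\theta}.
\]
For $\xi=(u,v)$, the first coordinate of $L_k\xi$ is $\cos(kN\theta)(u+q_kv)$. If $|u|\le N$ and $|v|\le1$, the second coordinate has modulus at most $(N\theta+1/N)/\sigma\le1$. Since $|kN\theta|\le1/N$, and $|\tan x-x|\le|x|^3$ for $|x|\le1$, we have
\begin{equation}\label{eq:slopes}
|q_k-k|\le1,\qquad q_{k+1}-q_k\ge1,\qquad \norm{L_k\xi}\ge\tfrac12|u+q_kv|.
\end{equation}

\subsection{Translated and Centered Tubes}
We use the binary form of Besicovitch's construction, as in Keich \cite{Keich}. For $0\le k<N$, write $k=\sum_{i=0}^{r-1}d_i2^i$ with $d_i\in\{0,1\}$, and let $a_k=r^{-1}\sum_i i\,d_i2^i$. Define $z_k=(a_k,0)$ and
\[
R_k=\{(u,v):0\le v\le1,\ 0\le u-a_k+kv\le1\},\qquad K=\bigcup_{k=0}^{N-1}R_k .
\]

\begin{lemma}\label{lem:bes}
We have $|R_k|=1$ and $|K|\le3N/r$. If $\xi\in R_k$, then $\norm{L_k(\xi-z_k)}^2\le5$. If $\xi\in K$, then $\norm{L_{-N}\xi}\le3N$, and $\norm{D(\xi-z_l)}\le3N$ for every $l$.
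\end{lemma}
\begin{proof}
Each horizontal section of $R_k$ has length one, so $|R_k|=1$. Fix $v\in[l/r,(l+1)/r]$ and write $kv-a_k=\sum_id_i2^i(v-i/r)$. The terms with $i\le l$ have a sum in $[0,2^{l+2}/r]$, and the other digits can be chosen in $2^{r-1-l}$ ways. The section of $K$ at height $v$ therefore has length at most
\[
2^{r-1-l}\big(1+2^{l+2}/r\big)=2^{r-1-l}+2N/r.
\]
Averaging over $l=0,\dots,r-1$ gives $|K|\le3N/r$.

Since $0\le a_k\le k$, both $|u|$ and $|u-a_k|$ are at most $N$ on $R_k$. By \eqref{eq:slopes}, we also have $|u-a_k+q_kv|\le2$ and $|u+q_{-N}v|\le2N+1$ there. The three norm bounds follow from the description of $L_k$ and from $\norm D\le1$.
\end{proof}

The next lemma limits what centered tubes can gain once the fee is subtracted. It allows them to be much wider than the $R_k$. Let $\nu(\xi)$ be the number of $k\in\{0,\dots,N-1\}$ with $|u+q_kv|\le h$.

\begin{lemma}\label{lem:bush}
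$\displaystyle\int_{\mathbb R^2}\Big(\frac{\nu(\xi)}N-\beta\norm{L_{-N}\xi}^2\Big)^+d\xi\le\frac1{8\ln r}.$
\end{lemma}
\begin{proof}
Put $y=|v|/h$ and $y_0=(3/r)^{1/3}$, and note that $y_0\ge2/N$. Suppose that $y>y_0$ and $\nu(\xi)\ge1$. Because $q_k-q_{-N}\ge N$ for $k\ge0$, we get $|u+q_{-N}v|\ge N|v|-h\ge N|v|/2$. Hence
\[
\beta\norm{L_{-N}\xi}^2\ge\beta N^2h^2y^2/16=ry^2/N.
\]
The slopes $q_k$ are at least one apart, so $\nu(\xi)\le1+2/y\le ry^2$. The integrand thus vanishes for $y>y_0$. Each set $\{|u+q_kv|\le h,\ y\le y_0\}$ has area $4h^2y_0$. The integral is therefore at most $4h^2y_0\le100/(\alpha r^{1/3})=1/(8\ln r)$.
\end{proof}

\subsection{The Harvest}
The Gaussian vectors $F^{-t}W_{0,t}=\sum_{i=1}^tF^{-i}Z_i$ converge to a non-degenerate centered Gaussian vector $G$. Let $p$ be the density of $(\delta D)^{-1}G$ at the origin. Choose $\delta>0$ so small that $p\le1$ and this density is at least $3p/4$ on $K$. Then, for all large $t$,
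\begin{equation}\label{eq:dens}
\text{the density of }(\delta D)^{-1}F^{-t}W_{0,t}\text{ is }\le2p\text{ on }\mathbb R^2\text{ and }\ge p/2\text{ on }K.
\end{equation}
Let $M=\lceil(2/p)\ln(1/\alpha)\rceil$. Then
\begin{equation}\label{eq:M}
(1-p/2)^M\le\alpha,\qquad Mp\le3\ln(1/\alpha)\le\ln r.
\end{equation}

The last parameter is a multiple $m$ of $P$, large enough that \eqref{eq:dens} holds for $t\ge m$. \emph{The symbols $O(\cdot)$ and $o(1)$ refer to $m\to\infty$ with all other parameters fixed.} Put $m_j=4^{j-1}m$ and $\tau_j=7(m_1+\dots+m_{j-1})$. For $1\le j\le M$, round $j$ consists of the $7m_j$ slots after $\tau_j$. Relative to this round, slot $\tau_j+t$ has \emph{local time} $t$. Define the local times
\[
t_{j,k}=2m_j+kN,\qquad -N\le k<N.
\]
They lie strictly between $m_j$ and $3m_j$, and
\begin{equation}\label{eq:FL}
F^{t_{j,k}}D=\lambda^{t_{j,k}}L_k.
\end{equation}
The horizon is $T=\tau_M+35m_M=O(m)$. Finally, let $\ell=2m_{M+1}$ and $\gamma_i=\EE\norm{W_{0,i}}^2$.

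For $\mathbf k=(k_1,\dots,k_M)\in\{0,\dots,N-1\}^M$, the \emph{base path} delivers one unit at each of the local times $1$ and $t_{j,-N}+1+k_j$ of every round $j$. It delivers nothing at any other time. We derive $3M+1$ weighted paths from it.
\begin{enumerate}
\item \emph{Fee path $j$} follows the base path through local time $t_{j,-N}$ of round $j$, and has $H_t=3$ thereafter. Its weight is $\beta\delta^{-2}\lambda^{-2t_{j,-N}}$.
\item \emph{Test path $j$} follows the base path through local time $t_{j,k_j}$, and has $H_t=3$ thereafter. Its weight is $\alpha\delta^{-2}\lambda^{-2t_{j,k_j}}$.
\item \emph{Audit path $j$} follows the base path through round $j$. It delivers three units in the next slot, nothing more through local time $35m_j$, and has $H_t=3$ thereafter. Its weight is $\lambda^{-15m_j}$.
\item The \emph{final path} follows the base path through time $\tau_{M+1}+\ell$, and has $H_t=3$ thereafter. Its weight is $1/\gamma_\ell$.
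\end{enumerate}
The harvest is drawn from this list of $N^M(3M+1)$ paths, with probabilities proportional to the weights. The cost $J$ is then a fixed positive multiple of
\[
\bar J=N^{-M}\sum_{\text{paths}}(\text{weight of the path})\times(\text{expected distortion on the path}).
\]
On an audit path the battery is refilled, so stored energy is of no help. Its purpose is to force a transmission late in every round.

\subsection{Analysis}
\begin{claim}\label{cl:low}
With the Kalman-like estimator, every schedule has $\bar J\ge3/4-o(1)$, where the $o(1)$ term does not depend on the schedule.
\end{claim}
\begin{proof}
See Appendix \ref{app:low}.
\end{proof}

\begin{claim}\label{cl:up}
There are a schedule and an estimator with $\bar J\le131\Lambda\alpha+o(1)$.
\end{claim}
\begin{proof}
See Appendix \ref{app:up}.
\end{proof}

For large $m$, the two claims give $J^\circ>J^*/(200\Lambda\alpha)$. Since $r\sim\frac13\log_2P$, we have proved the following result.

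\begin{theorem}\label{thm:main}
Let $\lambda>1$ and $0<\sigma\le1$. There are constants $C(\lambda)$ and $P_0(\lambda,\sigma)$ with the following property. Let $P\ge P_0$, let $F=\lambda A_P$ be given by \eqref{eq:A}, and let $\Sigma$ be positive definite. Then $\norm{A_P-I}\le2\sigma$, and for $B=3$ and $c=0$ there are a horizon and a temporally correlated harvest law such that
\[
J^\circ>\Gamma_PJ^*,\qquad\text{where}\quad\Gamma_P=\frac{(\ln P)^{1/3}}{C(\lambda)\ln\ln P}.
\]
\end{theorem}

\section{The Threshold in Every Dimension}\label{sec:multi}
Lemma \ref{lem:conf} shows that $\rho_n(\lambda,0)=1$. It also shows that $\rho_1(\lambda,\varepsilon)=1$, because every scalar is conformal. The next theorem settles the remaining cases of Problem \ref{prob}.

\begin{theorem}\label{thm:thresh}
Let $n\ge2$, $\lambda>0$ and $\varepsilon>0$, and allow all harvest laws independent of the source. Then
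\[
\rho_n(\lambda,\varepsilon)<\infty\quad\Longleftrightarrow\quad\lambda(1+\varepsilon)\le1 .
\]
If $\lambda(1+\varepsilon)>1$, the loss is unbounded already for $B=3$, $c=0$ and $\norm{A-I}\le\varepsilon$.
\end{theorem}
\begin{proof}
If $\lambda(1+\varepsilon)\le1$, all the matrices $\lambda A$ have norm at most one, and Theorem \ref{thm:upper} applies. Otherwise, choose $\max\{1,\lambda\}<\mu<\lambda'<\lambda(1+\varepsilon)$, and then $\sigma\in(0,1]$ with $\lambda'-\lambda+2\sigma\lambda'\le\lambda\varepsilon$. For large $P$, the matrix $F=\diag(\lambda'A_P,\mu I_{n-2})$ satisfies $\norm{F-\lambda I}\le\lambda\varepsilon$. Use the harvest of Section \ref{sec:plane} for the planar block $\lambda'A_P$.

Claim \ref{cl:low} still holds, since the noise in the extra coordinates can be regarded as part of the seed. For Claim \ref{cl:up}, keep the planar strategy and use the Kalman-like estimator on the extra coordinates. As noted at the end of Appendix \ref{app:up}, each path has an age bound $g\ge m$ such that its weight is $O(\lambda'^{-2g})$. The extra coordinates are independent of the schedule, so they add $O(m(\mu/\lambda')^{2m})=o(1)$ to $\bar J$. Now let $P\to\infty$.
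\end{proof}

\section{Special Cases}\label{sec:special}
\subsubsection{Stationary Harvests}
The loss in Theorem \ref{thm:main} persists in the long run under a stationary, Markov-modulated harvest.

\begin{corollary}
For the source, battery and price of Theorem \ref{thm:main}, there is a harvest that is a function of a stationary, irreducible, finite Markov chain and for which $J^\circ>\Gamma_PJ^*$ at all sufficiently large horizons.
\end{corollary}
\begin{proof}
Insert three rounds before the $M$ rounds of the construction, with each round still four times as long as the previous one. Their only arrival on the base path is $H_1=3$. They have audit paths, but no fee or test paths.

In the strategy of Appendix \ref{app:up}, let the sensor transmit only in the last slot of each new round. It starts watching for a full battery after the first of them, and the estimator uses no offset in them. The battery is empty when the original rounds begin, so Claim \ref{cl:up} holds as before. Claim \ref{cl:low} also holds, with $2M+3$ units and transmissions in place of $2M$. It holds even for a nonzero initial error, which only shifts the mean of $W_{0,t}$ and so preserves the upper bounds on densities.

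An \emph{episode} is a path drawn from this law, followed by the three harvests $3,0,3$. Concatenate independent episodes, starting at a uniformly random position in the first. The current episode and the position within it form the required Markov chain. Conditionally on the starting position and on the past, Claim \ref{cl:low} applies to each complete episode.

For the upper bound, the sensor first transmits whenever it can, until it sees the consecutive battery levels $3,2,3$. These occur only at the end of an episode, and they occur within the first two episodes. The estimator sees them in the packets. From then on both know the position. They use the above strategy in every episode, with transmissions in the three closing slots. The initial phase has finite expected cost, so the strict inequality between the costs per episode carries over to all large horizons.
\end{proof}

\subsubsection{Orthogonal Dynamics with Unequal Error Weights}
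Take $\sigma=1$, $S=\diag(1,\theta)$ and $\Sigma=S^2$ in Theorem \ref{thm:main}. The process $S^{-1}X_t$ has isotropic noise, and its matrix is $\lambda$ times a rotation by $\theta$. It is therefore one of the sources of \cite{NBTV}. In its coordinates, an error $(x_1,x_2)$ has distortion $x_1^2+\theta^2x_2^2$. So with a correlated harvest, the loss $\Gamma_P$ also arises for exactly orthogonal dynamics when the two error components are weighted unequally.

\section{Conclusion}\label{sec:conc}
For isotropic Gaussian noise and arbitrary source-independent harvests, we found exactly when the Kalman-like estimator has a uniform approximation guarantee near the class of \cite{NBTV}. In dimension at least two, it has one if and only if the neighborhood consists of contractions.

The examples are worst-case constructions. They rely on very rare, very long droughts, and our lower bound grows slowly with $P$. They rule out a general guarantee, but they do not predict a large loss in a typical application. We have not determined the true growth of $\rho(\lambda A_P)$, whether $\rho(F)$ can be infinite for a single matrix $F$, or whether the loss is bounded for i.i.d.\ harvests.

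\appendices
\section{Proof of Lemma \ref{lem:conf}}\label{app:conf}
For a non-negative integrable function $\pi$, let $\pi^\sharp$ be its symmetric non-increasing rearrangement. We use three standard facts \cite[Ch.~3]{LL}. Rearrangement preserves integrals and pointwise order. It does not increase $\int\pi(x)\norm x^2dx$. Finally, Riesz's inequality gives $\int_S\pi*\varphi\le\int_{S^\sharp}\pi^\sharp*\varphi^\sharp$, where $S^\sharp$ is the centered ball with the volume of $S$.

\textbf{Step 1: Reduction to a stopping problem.}
Let $\chi_t=(E_{1:t},U_{1:t-1})$. The harvest is independent of the noise and the seed. Hence the law of $E_{t+1}$ given the sensor's information depends only on $(\chi_t,U_t)$, and not on the schedule. Let $\kappa(\chi_t)$ be $c$ plus the least expected cost after a transmission at history $\chi_t$, when $b=0$. Set $\kappa=\infty$ if $E_t=0$.

Start just after a transmission at time $s$, or at $s=0$, and fix deterministic vectors $b_t$ for $t>s$. Let $\Phi(b)$ be the value of the stopping problem that charges $\norm{e_t}^2$ in each silent slot and ends with the charge $\kappa(\chi_t)$ at the first transmission. By dynamic programming, $\Phi(0)$ is the optimal Kalman-like cost after time $s$.

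It suffices to show that $\Phi(b)\ge\Phi(0)$. Indeed, given the sensor's information at a transmission, a correction is deterministic until the next one. Backward induction on $s$ then shows that the conditional cost after a transmission at $s$ is at least $\Phi(0)$. The case $s=0$ is the lemma.

\textbf{Step 2: Removing the correction from one block.}
Fix a block $\lambda Q$ of $F$. Let $x$ be its component of the error before the transmission decision. Let $y$ consist of the other components and $\chi_t$. During silence, $y$ evolves independently of the noise in this block. Let $V_t(x,y)$ be the value function of the stopping problem, and let $\tilde V_t(x,y)$ be the value function when this block of $b$ is set to zero. Then $V_{T+1}=\tilde V_{T+1}=0$ and
\[
\tilde V_t(x,y)=\min\{\kappa(y),\psi_t(x,y)\},\qquad
\psi_t(x,y)=\norm x^2+d(y)+\EE[\tilde V_{t+1}(\lambda Qx+Z,y')\mid y].
\]
Here $d(y)$ is the squared error in the other blocks, and $y'$ is the next value of $y$. Convolution with an isotropic Gaussian preserves the class of non-decreasing functions of $\norm x$. By induction, $\tilde V_t(\cdot,y)$ is in this class.

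We prove by backward induction that, for all $\pi$ and $y$,
\begin{equation}\label{eq:rearr}
\int\pi\,V_t(\cdot,y)\ge\int\pi^\sharp\,\tilde V_t(\cdot,y).
\end{equation}
Let $\pi_0$ be the restriction of $\pi$ to the set where silence is optimal for $V_t$. Let $\mathcal T\pi_0$ be the density obtained from $\pi_0$ under $x\mapsto\lambda Qx+Z$. By Riesz's inequality, $\mathcal T(\pi_0^\sharp)$ gives every centered ball at least as much mass as $(\mathcal T\pi_0)^\sharp$ does. Their total masses agree, so
\[
\int(\mathcal T\pi_0)^\sharp\,\tilde V_{t+1}(\cdot,y')\ge\int\mathcal T(\pi_0^\sharp)\,\tilde V_{t+1}(\cdot,y').
\]
The correction $b_{t+1}$ only translates $\mathcal T\pi_0$, which does not change its rearrangement. The induction hypothesis and $\pi_0^\sharp\le\pi^\sharp$ now give, with the convention $0\cdot\infty=0$,
\[
\int\pi V_t\ge\int\pi_0^\sharp\,\psi_t+\kappa(y)\int(\pi^\sharp-\pi_0^\sharp)\ge\int\pi^\sharp\,\tilde V_t.
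\]
This proves \eqref{eq:rearr}. Apply it at time $s+1$, where $x$ has a translated Gaussian density. It shows that setting this block of $b$ to zero does not increase $\Phi$. Treating the blocks in turn gives $\Phi(b)\ge\Phi(0)$.

\section{Proof of Theorem \ref{thm:upper}, Part 2}\label{app:contr}
An orthogonal change of coordinates does not affect $\rho$, so we may assume that $F$ is in real Schur form. It is then block upper triangular, and each diagonal block $F_{ii}$ is a scalar or a $2\times2$ matrix with non-real eigenvalues. Order the blocks so that the moduli $\omega_i$ of their eigenvalues are non-decreasing, and put $\Delta_i=1-\omega_i^2$.

A block diagonal unitary change of basis makes $F$ triangular. Every principal submatrix $\left(\begin{smallmatrix}z&w\\0&z'\end{smallmatrix}\right)$ of the result is a contraction, so $|w|^2\le(1-|z|^2)(1-|z'|^2)$. Hence the off-diagonal entries in block row $i$ have modulus at most $\Delta_i$. It follows that $\norm{F_{ij}}\le2\Delta_i$ for $j>i$ and, when $\Delta_i>0$,
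\[
\sum_{t\ge0}\norm{F_{ii}^t}\le\frac1{1-\omega_i}+\frac{\Delta_i}{(1-\omega_i)^2}\le\frac6{\Delta_i}.
\]

Write a $2\times2$ block as $F_{ii}=F_i'+G_i$, with $F_i'$ a multiple of a rotation and $G_i$ symmetric and traceless. For a scalar block, take $G_i=0$. In both cases,
\[
\norm{F_i'}+\norm{G_i}=\norm{F_{ii}}\le1,\qquad \omega_i^2=\norm{F_i'}^2-\norm{G_i}^2.
\]
These relations imply $\norm{G_i}\le\Delta_i\le2(1-\norm{F_i'})$.

Take $F'=\diag(F_i')$ in Lemma \ref{lem:comp}. The $i$th block of $f=e-e'$ satisfies
\[
f^i_t=F_i'f^i_{t-1}+G_ie^i_{t-1}+\sum_{j>i}F_{ij}e^j_{t-1}
=F_{ii}f^i_{t-1}+G_ie'^i_{t-1}+\sum_{j>i}F_{ij}e^j_{t-1}.
\]
If $\Delta_i=0$, then $f^i=0$. Otherwise, Young's inequality applied to the two recursions gives
\[
\norm{f^i}_2\le4\sum_{j\ge i}\norm{e^j}_2,\qquad
\norm{f^i}_2\le6\norm{e'^i}_2+12\sum_{j>i}\norm{e^j}_2.
\]
The first bound gives $\norm{e'}_2\le C\norm e_2$. The second, used from the last block upward, gives $\norm e_2\le C'\norm{e'}_2$. Both constants depend only on $n$.

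\section{Proof of Claim \ref{cl:low}}\label{app:low}
Fix a schedule, and let $\mathbf k$ be uniform and independent of the noise and the seed. Run the schedule on the base path and on all paths derived from it, with the same noise and seed. The decisions on a derived path agree with those on the base path for as long as the two harvests agree. Define the following events for the run on the base path:
\begin{itemize}
\item $\mathcal S_j$: there is no transmission at local times $1,\dots,t_{j,-N}$ of round $j$;
\item $\mathcal S'_j$: there is none at local times $1,\dots,t_{j,k_j}$, so that $\mathcal S'_j\subseteq\mathcal S_j$;
\item $\mathcal A_j$: there is none at local times $3m_j+1,\dots,7m_j$;
\item $\mathcal B$: none of the events $\mathcal S'_j$ and $\mathcal A_j$, $1\le j\le M$, occurs.
\end{itemize}

\textbf{Step 1: The final path.}
On $\mathcal B$ there are at least two transmissions in each round. They use all $2M$ harvested units, so the $\ell$ slots after round $M$ are silent. The noise in those slots has mean zero and is independent of $\mathcal B$ and of the earlier error. The last of these slots therefore contributes at least $\PP(\mathcal B)$ to $\bar J$.

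\textbf{Step 2: The audit paths.}
On $\mathcal A_j$, audit path $j$ has at most three transmissions at the $32m_j$ local times $3m_j+1,\dots,35m_j$, because $B=3$. Some $8m_j$ consecutive slots are then silent. So some error equals $W_{s,t}$ with $t-s\ge8m_j$.

The covariance of $W_{s,t}$ has determinant at least $\lambda^{4(t-s-1)}\det\Sigma$. Its density is therefore $O(\lambda^{-16m_j})$ for such a pair $(s,t)$. By a union bound, the probability that any such pair has $\norm{W_{s,t}}^2<\lambda^{15m_j}$ is $O(T^2\lambda^{-m_j})=o(1)$. This exceptional event does not depend on the schedule. Audit path $j$ thus contributes at least $\PP(\mathcal A_j)-o(1)$.

\textbf{Step 3: The fee and test paths.}
Fix $j$, use local times, and write $t_k=t_{j,k}$. Let $e$ be the error at local time $0$, and put
\[
\xi=(u,v)=(\delta D)^{-1}\big(e+F^{-t_{-N}}W_{0,t_{-N}}\big).
\]
Since $e$ is independent of $W_{0,t_{-N}}$, the density of $\xi$ is at most $2p$ by \eqref{eq:dens}. The pair $(\xi,\ind_{\mathcal S_j})$ is independent of $k_j$, because $k_j$ first affects the harvest after time $t_{-N}$.

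On $\mathcal S_j$, the error at time $t_{-N}$ is $\delta\lambda^{t_{-N}}L_{-N}\xi$ by \eqref{eq:FL}. Fee path $j$ therefore contributes at least
\begin{equation}\label{eq:fee}
\EE\big[\ind_{\mathcal S_j}\,\beta\norm{L_{-N}\xi}^2\big].
\end{equation}
On $\mathcal S'_j$, with $k=k_j$, the weighted squared error at time $t_k$ on test path $j$ is $\alpha\norm{L_k\xi+\eta}^2$, where $\eta=\delta^{-1}\lambda^{-t_k}W_{t_{-N},t_k}$. Since $t_k-t_{-N}\le2N^2$, we have $\PP(\norm\eta>1)=o(1)$. If $\norm\eta\le1$ and $|u+q_kv|>h$, then \eqref{eq:slopes} shows that the weighted squared error is at least $\alpha(2\alpha^{-1/2}-1)^2\ge1$. Averaging over $k_j$, we see that test path $j$ contributes at least
\begin{equation}\label{eq:test}
\PP(\mathcal S'_j)-\EE\big[\ind_{\mathcal S_j}\,\nu(\xi)/N\big]-o(1).
\end{equation}
By Lemma \ref{lem:bush} and the density bound, the sum of \eqref{eq:fee} and \eqref{eq:test} is at least $\PP(\mathcal S'_j)-p/(4\ln r)-o(1)$.

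Adding all contributions and using \eqref{eq:M}, we obtain
\[
\bar J\ge\PP(\mathcal B)+\sum_{j=1}^M\big(\PP(\mathcal S'_j)+\PP(\mathcal A_j)\big)-\frac{Mp}{4\ln r}-o(1)\ge\frac34-o(1).
\]

\section{Proof of Claim \ref{cl:up}}\label{app:up}
\textbf{Step 1: The strategies.}
Call round $j$ \emph{open} if no energy is carried into it. Let
\[
\xi^j=(\delta D)^{-1}F^{-m_j}W_{\tau_j,\tau_j+m_j},
\]
which the sensor knows at local time $m_j$. Until it first sees a full battery, the sensor transmits only as follows.
\begin{enumerate}
\item At local time $m_j$ it transmits, unless the round is open and $\xi^j\in K$.
\item If it did not transmit then, it learns $k_j$ from the time of the second arrival. It transmits at that time unless $\xi^j\in R_{k_j}$.
\item It transmits in the last slot of every round.
\item If a unit remains after round $M$, it uses that unit at time $\tau_{M+1}+m_{M+1}$.
\end{enumerate}
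An open round leaves one unit if $\xi^j\in R_{k_j}$, and none otherwise. A round that is not open begins and ends with one spare unit. So the rules are feasible on the base path, and the battery never holds more than two units there.

A full battery therefore reveals that the harvest has left the base path. If this happens in the slot just after round $j$, the path is audit path $j$. The sensor then transmits at local times $14m_j$, $21m_j$ and $28m_j$, and in every slot after $35m_j$. In all other cases it transmits in every remaining slot.

The estimator outputs the Kalman-like estimate, with one exception. Suppose that the last transmission was at $\tau_j$ (for $j=1$, that there has been none), and that the local time satisfies $t_{j,k-1}<t\le t_{j,k}$ for some $0\le k<N$. Then the estimator adds the offset $\delta F^tDz_k$ to its output. This rule uses only the clock and the packets.

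The pairs $(\xi^j,k_j)$ are independent. By \eqref{eq:dens} and Lemma \ref{lem:bes},
\begin{equation}\label{eq:probs}
p/2\le\PP(\xi^j\in R_k)\le2p,\qquad \PP(\xi^j\in K)\le6pN/r.
\end{equation}
For uniform $\mathbf k$, the expected number of open rounds is thus at most $2/p$. By \eqref{eq:M}, the probability that no unit remains after round $M$ is at most $\alpha$.

\textbf{Step 2: Negligible slots.}
Each error is one of the $O(m^2)$ vectors $W_{s,t}$, possibly minus an offset of norm $O(\lambda^{t-s})$. Since $A$ has finite order, $\gamma_i$ is of order $\lambda^{2i}$. On any path, the slots of age at most $g$ therefore have total expected distortion $O(m^2\lambda^{2g})$.

On audit path $j$ all ages are at most $7m_j$, so this path contributes $o(1)$. Fee and test paths $j$ have weight $O(\lambda^{-4m_j})$, so their slots of age at most $7m_j/4$ contribute $o(1)$. These include all slots of earlier rounds, all slots up to local time $m_j$, and all slots after a transmission in round $j$. The final path has weight $O(\lambda^{-4m_{M+1}})$. In the same way, its slots contribute $o(1)$, except for the $\ell$ slots after round $M$ when no unit remains.

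\textbf{Step 3: The remaining slots.}
We have $\gamma_{\ell-i}\le\norm{F^{-i}}^2\gamma_\ell$, and so $\sum_{i\le\ell}\gamma_i\le\Lambda\gamma_\ell$ by \eqref{eq:pow}. Hence the final path contributes at most $\Lambda\alpha+o(1)$.

On fee or test path $j$, a remaining slot requires that the round be open, that $\xi^j\in K$, and that there has been no transmission in the round. At local time $t$ the error is then
\[
\delta F^tD(\xi^j-z)+W_{\tau_j+m_j,\tau_j+t},
\]
where $z$ is one of the $z_l$, and $z=z_0=0$ if there is no offset. The second term is centered and independent of the first term and of the decisions. Its second moment is $O(\lambda^{2m_j})$, so it contributes $o(1)$. We bound the first term conditionally on the round being open, using \eqref{eq:pow}, \eqref{eq:FL}, \eqref{eq:probs} and Lemma \ref{lem:bes}.
\begin{itemize}
\item On the fee path, slot $t_{j,-N}-i$ has weighted cost at most $\beta\lambda^{-2i}(1+i)^2\cdot9N^2$. The expected total is at most $9\Lambda\beta N^2\cdot6pN/r=54\Lambda\alpha p$.
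\item On the test path with $k_j=k$, the slots $t_{j,k}-i$ with $0\le i<N$ come after the second arrival. They remain only if $\xi^j\in R_k$, and they have $z=z_k$. Each has weighted cost at most $5\alpha\lambda^{-2i}(1+i)^2$. The expected total is at most $10\Lambda\alpha p$.
\item On the same path, a slot with $i\ge N$ has weighted cost at most $\alpha\lambda^{-2i}(1+N^2+i)^2\cdot9N^2$. By \eqref{eq:large}, the expected total is at most $(\alpha/N)\cdot6pN/r\le\alpha p$.
\end{itemize}
An open round thus contributes at most $65\Lambda\alpha p+o(1)$. Multiplying by $2/p$ and adding the final path gives $\bar J\le131\Lambda\alpha+o(1)$.

For use in Theorem \ref{thm:thresh}, note that the ages are bounded by $g=2m_j+N^2$ on fee and test paths $j$, by $g=7m_j$ on audit path $j$, and by $g=\ell$ on the final path. In each case the weight of the path is $O(\lambda^{-2g})$.

\end{document}
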